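# Completely positive multipliers for D.C. vector optimization: exact pencils in three variables and the smooth case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a D.C. vector problem ordered by semidefinite cones, under a D.C. constraint of reverse type, the first-order optimality condition is an inclusion between two spectrahedra. When the linearized objective is strictly feasible, this inclusion has a completely positive multiplier for every constraint precisely when that objective is an *exact* pencil. We prove that a pencil in three variables is exact if and only if some direct summand with the same cone contains a matrix of rank one. This determines all matrices for which numerical range inclusion implies dilation. In any number of variables, the extreme points of a base of the cone of an exact pencil form a set of dimension at most one. Among cones over compact connected analytic manifolds of positive dimension, only the Hankel cones admit an exact pencil.

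*2020 Mathematics Subject Classification:* Primary 90C29, 90C22; Secondary 47A12, 47A20, 46L07.

*Key words:* D.C. mapping, operator multiplier, spectrahedral containment, completely positive map, numerical range, dilation.

## 1. Introduction

Multiplier rules for vector optimization are usually obtained by scalarization. Gadhi and Metrane [10] took this route for the problem

$$(P)\qquad\begin{cases}Y^+-\text{Minimize } f(x)-g(x)\\ \text{subject to: } h(x)-k(x)\notin-\operatorname{int}Z^+,\end{cases}$$

where $f,g$ are $Y^+$-convex and $h,k$ are $Z^+$-convex. Their sufficient condition has to be tested for every active scalar multiplier $z^*$. One would like to replace this family of tests by one certificate that can be computed.

We study this question when $Y^+$ and $Z^+$ are cones of positive semidefinite Hermitian matrices. Because of the form of the constraint, a feasible point is weakly minimal when every strictly better point satisfies $h-k\prec0$. To first order, this is an implication

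$$A(v)\succeq0\ \Longrightarrow\ B(v)\succeq0\tag{1.1}$$

between linear matrix inequalities. The natural certificate is an identity

$$B(v)=\sum_jK_j^*A(v)K_j,\tag{1.2}$$

which can be found by semidefinite programming. See Ben-Tal and Nemirovski [4], Helton, Klep and McCullough [12], and Kellner, Theobald and Trabandt [13]. Call $A$ *exact* if (1.1) implies (1.2) for every $B$ of every size.

In three variables, exactness is an old question of dilation theory. Mirman [15] treated the triangle, Ando [1] and Arveson [3] the disc, and Choi and Li [6, 7] the $2\times2$ and reducible $3\times3$ matrices. Li and Poon [14] unified these cases by showing that a pencil in three variables containing a matrix of rank one is exact. They obtained a full classification when all blocks have size at most two. In higher dimension, Fritz, Netzer and Thom [9] proved that a polyhedral cone has an exact pencil only if it is simplicial. Netzer [16] excluded, in a stronger sense, the Lorentz cones of dimension at least four and the complex semidefinite cones of size at least two.

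We prove the following.

- In three variables, the Li–Poon examples are the only ones, apart from redundant summands, whatever the size of the blocks (Theorem 4.1 and Corollary 4.2).
- In any number of variables, the extreme points of a base of the cone of an exact pencil form a set of dimension at most one (Theorem 3.4).
- If the base is the convex hull of a compact connected analytic manifold of positive dimension, an exact pencil exists only for Hankel cones (Theorem 4.3). This is a converse of the matrix Fejér–Riesz theorem.

We do not classify arbitrary pencils in four or more variables. The main new tool is Lemma 3.1, which shows that an exact pencil without redundancy has additive ranks on suitable simplicial faces.

Section 2 fixes the notation and recalls known results. Sections 3 and 4 treat necessary conditions, and then necessary and sufficient conditions, for exactness. Section 5 returns to $(P)$.

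## 2. Preliminaries

Let $H_n$ be the real space of Hermitian $n\times n$ matrices and $V$ a real vector space of dimension $m$. A *pencil in $m$ variables* is an injective linear map $A:V\to H_n$ with $A(e)\succ0$ for some $e\in V$. Its cone
$$C=\{v:A(v)\succeq0\}$$
is closed and pointed, with interior $\{v:A(v)\succ0\}$. We fix a compact base $\Omega$ of $C$. The set $\mathcal E$ of extreme points of $\Omega$ is semialgebraic. A *summand* of $A$ is a pencil $A'$ such that $A$ is congruent to $A'\oplus A''$, where $A''$ may be absent.

**Definition 2.1.** *The pencil $A$ is $s$-exact if every linear $B:V\to H_s$ satisfying (1.1) has the form (1.2). It is exact if it is $s$-exact for all $s$.*

This property is invariant under congruence and passes from $s$ to smaller sizes. Put $A_s=A\otimes\mathrm{id}:V\otimes H_s\to H_{ns}$ and consider the closed convex cones

$$D_s(A)=\{\Xi:A_s(\Xi)\succeq0\},\qquad S_s(C)=\operatorname{cone}\{y\otimes uu^*:y\in\mathcal E,\ u\in\mathbb C^s\}.$$

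We have $S_s(C)\subset D_s(A)$. Each nonzero generator $y\otimes uu^*$ spans an extreme ray of $S_s(C)$, as one sees by applying a strictly positive functional to either factor.

**Lemma 2.2** (see [9, 12])**.** *The pencil $A$ is $s$-exact if and only if $D_s(A)=S_s(C)$.*

*Proof.* Pair $B$ with $v\otimes M$ by $\operatorname{tr}(B(v)M^T)$. The dual of $S_s(C)$ consists of the maps satisfying (1.1). Since $A_s(e\otimes I)\succ0$, the Krein–Rutman theorem shows that the dual of $D_s(A)$ consists of the sums of functionals $\zeta^*A_s(\cdot)\zeta$. For $\zeta=\sum_iKe_i\otimes e_i$, this functional corresponds to $K^*AK$. □

Call $A$ *reduced* if no compression of $A$ to a hyperplane of $\mathbb C^n$ has the same cones $D_s$ for all $s$. By successive compressions, every pencil can be replaced by a reduced one with the same cones $D_s$.

We use the following known results.

**Proposition 2.3.**

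(a) [14, Theorem 3.5] *A pencil in three variables whose range contains a matrix of rank one is exact.*

(b) [9, Theorem 4.7] *If the cone of an exact pencil is polyhedral, it is simplicial.*

(c) [3, 11] *If two pencils on $V$ have the same cones $D_s$ for all $s$, they have a common summand with these same cones.*

(d) [19] *There is a positive map $M_2(\mathbb C)\to M_4(\mathbb C)$ that is not decomposable, that is, not the sum of a completely positive and a completely copositive map.*

(e) [17] *A Hermitian matrix polynomial of degree at most $2d$ that is positive semidefinite on $\mathbb R$ equals $R(t)^*R(t)$ for a matrix polynomial $R$ of degree at most $d$.*

In (c), one makes both pencils equal to the identity at $e$ and takes the direct sum of the irreducible representations of their common $C^*$-envelope.

Let $G$ be a proper face of $C$, let $x$ be a relative interior point of $G$, and let $\Pi$ be the orthogonal projection onto $N_G=\ker A(x)$. Then $\operatorname{span}G=\{v:A(v)\Pi=0\}$. Put
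$$\phi_G(v)=\operatorname{tr}(\Pi A(v)),\qquad \mathcal T_G=\{v:\Pi A(v)\Pi=0\}.$$
For the ray through $y\in\mathcal E$ we write $N_y$, $\phi_y$, $\mathcal T_y$. The space $\mathcal T_G$ contains the tangent vector of any two-sided differentiable curve in $C$ at a point of $G$.

**Lemma 2.4.**

(a) *There is $c>0$ with $\phi_G(z)\ge c\operatorname{dist}(z,\operatorname{span}G)^2$ on $\Omega$. In particular, $\phi_G$ exposes $G$.*(b) *A linear functional that is $O(\operatorname{dist}(\cdot,\operatorname{span}G)^2)$ on $\mathcal E$ vanishes on $\mathcal T_G$.*

(c) *If $A$ is exact, so are its compression to $N_G^\perp$, as a pencil on $\operatorname{span}G$, and its compression to $N_G$, as a pencil on $V/\mathcal T_G$.*

*Proof.* (a) Use $\operatorname{tr}(\Pi A(z)^2\Pi)\le\|A(z)\|\,\phi_G(z)$.

(b) Let $\psi$ be such a functional. For large $L$, the functional $L\phi_G+\psi$ is nonnegative on $C$ and zero on $G$. If $v\in\mathcal T_G$ and $\varepsilon>0$, then $\pm v+\varepsilon e+L'x\in C$ for large $L'$. Apply the functional and let $\varepsilon\to0$.

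(c) If an element of $S_s(C)$ lies in $\operatorname{span}G\otimes H_s$, applying $\phi_G\otimes\operatorname{tr}$ shows that it lies in $S_s(G)$. This gives the first assertion. If $A_s(\Xi)$ is positive definite on $N_G\otimes\mathbb C^s$, then $\Xi+Lx\otimes I\in D_s(A)=S_s(C)$ for large $L$. Project to $V/\mathcal T_G$ and take closures. □

## 3. Necessary conditions for exactness

**Lemma 3.1.** *Let $A:V\to H_n$ be reduced and $(s+1)n$-exact. Let $y_i\in\mathcal E$ and $u_i\in\mathbb C^s$, $1\le i\le q$, be such that*

- *the tensors $y_i\otimes u_i$ are linearly independent over $\mathbb C$;*
- *the tensors $y_i\otimes u_iu_i^*$ generate a convex cone $\mathcal F$ that is a face of $S_s(C)$.*

*Then the subspaces $\operatorname{ran}A(y_i)\otimes u_i$ of $\mathbb C^n\otimes\mathbb C^s$ are linearly independent.*

*Proof.* Suppose that $\sum\eta_i\otimes u_i=0$ with $\eta_i\in\operatorname{ran}A(y_i)$ and $\eta:=\eta_1\ne0$. In $\mathbb C^{s+1}$, put $u_1'=(u_1,1)$ and $u_i'=(u_i,0)$ for $i>1$. Let
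$$\Xi=\sum_iy_i\otimes u_i'u_i'^*,\qquad E=e_{s+1}e_{s+1}^*.$$
The range of $A_{s+1}(\Xi)$ contains $\sum\eta_i\otimes u_i'=\eta\otimes e_{s+1}$. Hence $A_{s+1}(\Xi)\succeq c\,\eta\eta^*\otimes E$ for some $c>0$.

Since $A$ is reduced, there is $\Gamma\in V\otimes H_r$ such that $A_r(\Gamma)\not\succeq0$, while its compression to $\eta^\perp\otimes\mathbb C^r$ is positive semidefinite. A vector on which $A_r(\Gamma)$ is negative lies in $\mathbb C^n\otimes U$ with $\dim U\le n$. Compressing to $U$, we may take $r\le n$. Adding a small multiple of $e\otimes I$ makes the compression to $\eta^\perp\otimes\mathbb C^r$ positive definite. After multiplying $\Gamma$ by a small positive number, we then have
$$A_r(\Gamma)+c\,\eta\eta^*\otimes I_r\succeq0.$$

Thus $\Xi\otimes I_r$, with $\Gamma$ added to its last diagonal block, belongs to $D_{(s+1)r}(A)$. By Lemma 2.2, it equals $\sum_jz_j\otimes w_jw_j^*$ with $z_j\in\mathcal E$. Write $w_j=(a_j,b_j)$, where $a_j\in\mathbb C^s\otimes\mathbb C^r$ and $b_j\in\mathbb C^r$. Comparison of blocks gives

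$$\sum_jz_j\otimes a_ja_j^*=\sum_iy_i\otimes u_iu_i^*\otimes I_r,\tag{3.1}$$
$$\sum_jz_j\otimes a_jb_j^*=y_1\otimes u_1\otimes I_r,\tag{3.2}$$
$$\sum_jz_j\otimes b_jb_j^*=y_1\otimes I_r+\Gamma.\tag{3.3}$$

Take the partial trace over $\mathbb C^r$ in (3.1). Since $\mathcal F$ is a face, it contains $z_j\otimes uu^*$ for every $u$ in the range of the partial trace of $a_ja_j^*$. But $\mathcal F$ has only $q$ extreme rays. So, if $a_j\neq0$, this range is a line, and there is an $i$ with $z_j=y_i$ and $a_j=u_i\otimes v_j$.

Let $J$ be the set of those $j$ for which $i=1$. By independence of the $y_i\otimes u_i$, equations (3.1) and (3.2) yield
$$\sum_{j\in J}v_jv_j^*=\sum_{j\in J}v_jb_j^*=I_r.$$
Equation (3.3) now becomes
$$\Gamma=\sum_{j\in J}y_1\otimes(b_j-v_j)(b_j-v_j)^*+\sum_{j\notin J}z_j\otimes b_jb_j^*.$$
Hence $A_r(\Gamma)\succeq0$, a contradiction. □

Let $m=3$. A *circumscribed conic* is a cone $Q\supset C$ linearly isomorphic to the circular cone. Its *contact set* $\Sigma$ is the set of rays in $C\cap\operatorname{bd}Q$. These rays are extreme in $C$ and form a closed subset of a circle. An *edge* is a two-dimensional face of $C$.

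**Lemma 3.2.** *Let $m=3$, let $A$ be reduced and $3n$-exact, and let $\Sigma$ be the contact set of a circumscribed conic.*

(a) *Either $\Sigma$ has at most three points, or it is the whole circle, an arc, or an arc together with one isolated point.*

(b) *If $\Sigma$ consists of exactly three rays $y_1,y_2,y_3$, then $\sum_i\operatorname{rank}A(y_i)<2n$, and every edge contains one of the $y_i$.*

*Proof.* Identify $V$ with the real symmetric $2\times2$ matrices, so that $Q$ is the semidefinite cone. The contact rays are then $uu^T$ with $[u]\in\Sigma\subset\mathbb{RP}^1$. The functional $y\otimes M\mapsto\operatorname{tr}(\operatorname{adj}(y)M)$ exposes in $S_2(C)$ the proper face
$$\operatorname{cone}\{u^{\otimes4}:[u]\in\Sigma\}.$$

A nonzero binary quartic that is nonnegative on $\Sigma$ exposes a face of this face. It is generated by the zeros $u_1,\dots,u_q$ of the quartic in $\Sigma$, and $q\le4$. With $y_i=u_iu_i^T$, the tensors $y_i\otimes u_i=u_i^{\otimes3}$ are independent, so Lemma 3.1 applies. The sum of the generators lies on the boundary of $S_2(C)=D_2(A)$, so its image under $A_2$ is singular. Therefore

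$$\sum_{i=1}^q\operatorname{rank}A(y_i)<2n.\tag{3.4}$$

Suppose $q=4$, and number the rays in cyclic order. Then $y_1+y_3$ and $y_2+y_4$ are interior to $C$. Each of these pairs has total rank at least $n$, contrary to (3.4). Thus $q\le3$.

If $\Sigma$ has at least two points, each complementary arc determines a binary quadratic that is nonnegative on $\Sigma$ and vanishes at the two endpoints of that arc. Multiplying two such quadratics, we see that any two complementary arcs share an endpoint. This proves (a).

In (b), the same argument applies to the face generated by all of $\Sigma$, and gives (3.4). Since $u_1,u_2,u_3$ are dependent, Lemma 3.1 also gives $\bigcap_i\operatorname{ran}A(y_i)=\{0\}$. Let $G=C\cap\ker\ell$ be an edge and $0\ne\xi\in N_G$. The map $v\mapsto A(v)\xi$ vanishes on $\ker\ell$, so it equals $\ell(v)\eta$ with $\eta\neq0$. If no $\ell(y_i)$ were zero, $\eta$ would lie in all three ranges. □

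**Theorem 3.3.** *Let $A:V\to H_n$ be a $3n$-exact pencil in three variables. In suitable linear coordinates, $C$ is the closed cone generated by*
$$\{(1,t,r):t\in I,\ r\ge\varphi(t)\},\qquad \varphi(t)=\sum_j\frac{c_jt^2}{1-\lambda_jt}.\tag{3.5}$$
*Here $I$ is an open interval containing $0$, the sum is finite and possibly empty, $c_j>0$, and $1-\lambda_jt>0$ on $I$.*

*Proof.* We may assume that $A$ is reduced. The boundary of $\Omega$ is a finite union of points, open segments and *curved arcs*. By the latter we mean open analytic arcs with nonzero curvature on which $\operatorname{rank}A$ is constant.

To *send an extreme ray $p$ to infinity* is to choose coordinates $(x_0,t,r)$ such that $p=(0,0,1)$ and $x_0$ exposes $p$. The slice $x_0=1$ of $C$ is then the epigraph of a convex function on an interval.

*Case 1: there is no curved arc.* Send a vertex to infinity, and let $(t_i,r_i)$ be the other vertices, in increasing order of $t_i$. Suppose there are at least three of them, and let $\kappa>0$ be the least second divided difference of three consecutive ones. The points $(t_i,r_i-\kappa t_i^2)$ lie on a convex graph, and three consecutive ones are collinear. So a parabola passes through three vertices and lies below the others. Its contact set is finite and, counting infinity, has at least four points. This contradicts Lemma 3.2(a). Hence $\Omega$ is a triangle, which is (3.5) with $\varphi=0$ and $I$ bounded.

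*Case 2: there are curved arcs, and all lie on one conic.* The equation of the conic divides $\det A$, so it has no zero in $\operatorname{int}C$. The conic is therefore circumscribed. Its contact set $\Sigma$ contains an arc and all but finitely many extreme rays of $C$.

Suppose that some extreme ray is not in $\Sigma$. It lies beyond the chord of a complementary arc of $\Sigma$. Send an interior point of $\Sigma$ to infinity, in such a way that the conic is $r=t^2$ and this complementary arc is $|t|<1$. The extreme points with $r<1$ form a nonempty finite set, and satisfy $t^2<r$. Let $\kappa\in(0,1)$ be the maximum of $(1-r)/(1-t^2)$ over them. The parabola
$$r=1+\kappa(t^2-1)$$
is circumscribed. Its contact set is finite and contains infinity, $(\pm1,1)$, and a maximizing point. This again contradicts Lemma 3.2(a).

Thus $\Sigma$ generates $C$. Send to infinity the isolated point of $\Sigma$ if there is one, an endpoint if $\Sigma$ is an arc, and any point otherwise. We obtain (3.5) with $\varphi(t)=t^2$.

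*Case 3: two curved arcs $\gamma_1,\gamma_2$, possibly equal, do not lie on a common conic.*

*Step 1: a conic with three contacts.* Take distinct $y_i\in\gamma_i$. Let $\ell_i\ge0$ define the tangent at $y_i$, and let $\ell$ define the chord $y_1y_2$. The function $\theta=\ell_1\ell_2/\ell^2$ extends to a positive continuous function on the boundary of $\Omega$, analytic near $y_1$ and $y_2$.

We claim that the pair can be chosen so that neither $y_i$ is a critical point of $\theta$. Otherwise one of them, say $y_1$, is critical for an open set of pairs. For those pairs, $\ell_1\ell_2-\theta(y_1)\ell^2$ vanishes to order at least four along $\gamma_1$ at $y_1$, and to order at least two along $\gamma_2$ at $y_2$.

For fixed $y_1$, the quadratic forms with the first property form a two-dimensional space, spanned by $\ell_1^2$ and some form $J$. Hence $J/\ell_1^2$ has zero derivative along $\gamma_2$ at $y_2$. Varying $y_2$, we find that $\gamma_2$ lies on a conic through $y_1$. That conic is determined by $\gamma_2$. Varying $y_1$, we find that it also contains $\gamma_1$, a contradiction.

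For a pair as in the claim, put $\kappa=\min\theta$, so that $\kappa<\theta(y_i)$. The conic
$$\{\ell_1\ell_2\ge\kappa\ell^2,\ \ell_1\ge0,\ \ell_2\ge0\}$$
is circumscribed. It has $y_1,y_2$ as isolated contacts, and a further contact $p$. By Lemma 3.2(a), there is no other. Put $\rho=\operatorname{rank}A(p)$ and $\mu_i=\dim\ker A(y_i)$. Lemma 3.2(b) gives

$$\rho<\mu_1+\mu_2,\qquad\text{and every edge contains }p.\tag{3.6}$$

*Step 2: the boundary is a rational graph.* Send $p$ to infinity. Let $I$ be the interior of the resulting interval, translated so that $0\in I$. The compression of $A(1,t,r)$ to $\ker A(p)$ does not depend on $r$ and is positive definite for $t\in I$. After a congruence, we may therefore write
$$A(1,t,r)=\begin{pmatrix}rI_\rho-F_0-tF_1&tM\\ tM^*&I_{n-\rho}-tH\end{pmatrix}$$
with constant matrices $F_0,F_1,M,H$. Put
$$F(t)=F_0+tF_1+t^2M(I_{n-\rho}-tH)^{-1}M^*.$$
By the Schur complement, the boundary of the slice over $I$ is the graph of $\lambda_{\max}F(t)$. Along $\gamma_i$, this eigenvalue has multiplicity $\mu_i$.

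Factor $\det(rI_\rho-F(t))$ in $\mathbb R(t)[r]$. The arc $\gamma_i$ belongs to an irreducible factor with exponent $\mu_i$. Since $\mu_1+\mu_2>\rho$, these two factors coincide and have degree one. Thus both arcs lie on the graph of a rational function $\varphi$, which is an eigenvalue of $F$ of multiplicity $\mu>\rho/2$. As $F$ is continuous on $I$, the function $\varphi$ has no pole there.

Steps 1 and 2 apply to every pair of curved arcs not on a common conic. Hence any two curved arcs lie on a common irreducible algebraic curve, and so all of them lie on the graph of $\varphi$. By (3.6), all edges are vertical. Consequently $\lambda_{\max}F=\varphi$ throughout $I$.

*Step 3: the form of $\varphi$.* By analytic continuation of minors,
$$\operatorname{rank}(\varphi(z)I_\rho-F(z))\le\rho-\mu$$
wherever both terms are defined. Let $\operatorname{Im}z>0$, with $z$ not a pole. Since $2\mu>\rho$, there is a unit vector $\xi$ with $F(z)\xi=\varphi(z)\xi$ and $F(0)\xi=\varphi(0)\xi$. Then
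$$\frac{\varphi(z)-\varphi(0)}z=\xi^*F_1\xi+(M^*\xi)^*\,z(I_{n-\rho}-zH)^{-1}M^*\xi.$$
The right side has nonnegative imaginary part.

A real rational function with nonnegative imaginary part in the upper half-plane has only simple poles. They lie on $\mathbb R\cup\{\infty\}$, with negative residues at the finite poles and a nonnegative linear term at infinity. Being regular at $0$, our function has the form
$$\beta+\sum_j\frac{c_jz}{1-\lambda_jz},\qquad c_j>0.$$
Subtracting $(\varphi(0)x_0+\beta t)$ from the coordinate $r$ gives (3.5). □

The next result holds in every dimension. Its proof adapts the local sums-of-squares method of Scheiderer [18], which Fawzi [8] applied to separable states.

**Theorem 3.4.** *If $A$ is $4$-exact, then $\dim\mathcal E\le1$.*

*Proof.* The decomposable maps form a closed cone. By Proposition 2.3(d), there is thus a nondecomposable map $\Psi:M_2(\mathbb C)\to M_4(\mathbb C)$ in the interior of the cone of positive maps. For $w=w_1+iw_2$ and $\zeta=(1,w)^T$, put
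$$P(w)=\Psi(\zeta\zeta^*)=P_0+w_1P_1+w_2P_2+|w|^2P_3.$$
Then $P(w)\succeq c(1+|w|^2)I$ for some $c>0$.

This polynomial is not of the form $R^*R$ with $R$ a rectangular matrix polynomial in $w_1,w_2$. Indeed, comparison of degrees would give $R=R_0+wR_1+\bar wR_2$, and the coefficient of $w^2$ would give $R_2^*R_1=0$. Splitting $R$ along $\operatorname{ran}R_1$ and its orthogonal complement gives one part affine in $w$ and one affine in $\bar w$. This would decompose $\Psi$.

Suppose $\delta=\dim\mathcal E\ge2$. Near a suitable point $y_0$, the set $\mathcal E$ is an analytic manifold $y(u)$, $u\in\mathbb R^\delta$, on which $A$ has constant rank. By Lemma 2.4(a), a linear change of $u$ gives
$$\phi_{y_0}(y(u))=|u|^2+O(|u|^3).$$
Choose linear functionals with $x_0=1$ on $\Omega$ and $x_i(y(u))=u_i+O(|u|^2)$ for $i=1,2$. Define
$$B_\varepsilon=x_0P_0+\varepsilon^{-1}(x_1P_1+x_2P_2)+\varepsilon^{-2}\phi_{y_0}P_3.$$

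Fix $\sigma>0$ with $\sigma\|P_3\|\le c$. On a fixed neighborhood of $y_0$ in $\mathcal E$ we have $\phi_{y_0}\ge(1-\sigma)(x_1^2+x_2^2)$, so $B_\varepsilon\succeq0$ there. On the rest of $\mathcal E$, the last term dominates for small $\varepsilon$. Hence $B_\varepsilon$ has the form (1.2) for small $\varepsilon$.

The matrix $A(y(u))^{1/2}$ is analytic, because the rank is constant. Choose a basis $(g_a)$ of the complex span of its entries whose lowest homogeneous parts $p_a$ are linearly independent. With $d_a=\deg p_a$, the functions $g_a^\varepsilon(u)=\varepsilon^{-d_a}g_a(\varepsilon u)$ tend to $p_a$ locally uniformly. By (1.2),
$$B_\varepsilon(y(\varepsilon u))=\sum_{a,b}\overline{g_a^\varepsilon(u)}\,g_b^\varepsilon(u)\,Z^\varepsilon_{ab},$$
where the block matrix $Z^\varepsilon$ is positive semidefinite.

The left side tends to $P_0+u_1P_1+u_2P_2+|u|^2P_3$. Integrate the trace over the unit ball. The Gram matrices of the $g_a^\varepsilon$ have a positive definite limit, so the $Z^\varepsilon$ are bounded. Pass to a limit and set $u_i=0$ for $i>2$. We obtain $P=R^*R$, a contradiction. □

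## 4. Necessary and sufficient conditions for exactness

**Theorem 4.1.** *For a pencil $A:V\to H_n$ in three variables, the following are equivalent.*

1. *$A$ is exact.*
2. *$A$ is $3n$-exact.*
3. *$A$ has a summand with the same cone whose range contains a matrix of rank one.*

*Moreover, a closed pointed three-dimensional convex cone admits an exact pencil if and only if it has the form (3.5).*

*Proof.* Proposition 2.3(a) gives $3\Rightarrow1$, and $1\Rightarrow2$ is trivial.

Let $C$ be a pointed cone of the form (3.5), with $I=(a,b)$. Add to the list of the $\lambda_j$ the numbers $1/a$ and $1/b$, each with coefficient $c_j=0$, where $1/{\pm\infty}=0$. Let $v$ be the column $(\sqrt{c_j})$. By the Schur complement, $C$ is the cone of
$$\widehat A(x_0,t,r)=\begin{pmatrix}r&tv^T\\ tv&\operatorname{diag}(x_0-\lambda_jt)\end{pmatrix}.$$
The matrix $\widehat A(0,0,1)$ has rank one, so $\widehat A$ is exact. With Theorem 3.3, this proves the last assertion.

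Now assume 2. By Theorem 3.3, the cone $C$ of $A$ has such a pencil $\widehat A$. Merge equal $\lambda_j$ in (3.5), and let $q$ be the number of terms. The graph of $\varphi$ is an irreducible curve of degree $q+1$, on which $\det A$ vanishes. So $q+1\le n$.

The pencil $\widehat A$ is a direct sum of one block of size $q+1$ and two scalar blocks. Each block has the form (1.2), by 2, and hence so does $\widehat A$. For every $s$, it follows that
$$S_s(C)\subset D_s(A)\subset D_s(\widehat A)=S_s(C).$$
By Proposition 2.3(c), $A$ and $\widehat A$ have a common summand with cone $C$. Its value at $(0,0,1)$ is nonzero and has rank at most one. □

Let $W(M)$ denote the numerical range of an operator $M$.

**Corollary 4.2.** *For $M\in M_n(\mathbb C)$, the following are equivalent.*

1. *Every bounded Hilbert space operator whose numerical range is contained in $W(M)$ has a dilation of the form $M\otimes I$.*
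2. *$M$ is unitarily equivalent to $M_1\oplus M_2$, where $M_2$ is absent or $W(M_2)\subset W(M_1)$, and some real linear combination of $I$, $\operatorname{Re}M_1$ and $\operatorname{Im}M_1$ has rank one.*

*Proof.* By [14, Theorem 1.3], assertion 1 says that the inclusion of $V=\operatorname{span}_{\mathbb R}\{I,\operatorname{Re}M,\operatorname{Im}M\}$ in $H_n$ is exact. If $\dim V\le2$, then $M$ is normal, $W(M)$ is a point or a segment, and both assertions hold.

If $\dim V=3$, apply Theorem 4.1. A congruence between pencils that equal the identity at the same point is unitary. Two such pencils have the same cone exactly when the corresponding numerical ranges have the same supporting half-planes. □

The *Hankel cone* in $\mathbb R^{2d+1}$ is the cone of the pencil $[v_{i+j}]_{i,j=0}^d$. It is the closed convex cone generated by the curve $(1,t,\dots,t^{2d})$.

**Theorem 4.3.** *Let $C\subset V$ be a cone with nonempty interior whose base is the convex hull of a compact connected real-analytic submanifold $\mathcal M$, without boundary and of positive dimension. Then $C$ admits an exact pencil if and only if it is linearly isomorphic to a Hankel cone.*

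*Proof.* Let $B$ be positive on the Hankel cone. Proposition 2.3(e) gives $B(1,t,\dots,t^{2d})=R(t)^*R(t)$ with $R=\sum t^iR_i$. Hence $B(v)=\sum v_{i+j}R_i^*R_j$, which has the form (1.2).

Conversely, let $A$ be a reduced exact pencil with cone $C$.

*Step 1: $\mathcal M$ is a curve.* We have $\mathcal E\subset\mathcal M$. By Theorem 3.4, near some $y\in\mathcal E$ the set $\mathcal E$ is a point or an analytic arc. Lemma 2.4(b) gives $\dim\mathcal T_y\le2$. But $\mathcal T_y$ contains $y$ and the tangent space of $\mathcal M$ at $y$. So $\mathcal M$ is a closed curve. We write $\dot y$ for a nonzero tangent vector at $y$.

*Step 2: the faces.* A proper face $G$ has finitely many extreme rays, because $\phi_G$ is analytic and not identically zero on $\mathcal M$. By Lemma 2.4(c) and Proposition 2.3(b), $G$ is simplicial. Let $y_1,\dots,y_q$ be its vertices. By Lemma 3.1 with $s=1$, the ranges of the $A(y_i)$ are independent.

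We claim that the $2q$ vectors $y_i,\dot y_i$ are independent. Let $v_i\in\mathcal T_{y_i}$ satisfy $\sum v_i=0$. Since $A(v_i)N_G\subset\operatorname{ran}A(y_i)$, independence of the ranges gives $A(v_i)N_G=0$. Hence $v_i=\sum_j\alpha_{ij}y_j$. For $j\ne i$, independence also provides $\xi\in\bigcap_{l\ne j}N_{y_l}$ with $\xi\notin N_{y_j}$. Then
$$0=\xi^*A(v_i)\xi=\alpha_{ij}\,\xi^*A(y_j)\xi.$$
So $v_i\in\mathbb Ry_i$ for all $i$, and therefore all $v_i$ vanish. This proves the claim.

These vectors lie in $\ker\phi_G$, so $2q\le m-1$. On the other hand, the boundary of $C$ has dimension $m-1$. The union of the faces with $q$ vertices is semialgebraic of dimension at most $2q$, with equality only if the vertex tuples fill an open subset of $\mathcal M^q$.

It follows that $m=2d+1$, and that every $\mathbf y$ in some nonempty open set $\mathcal O\subset\mathcal M^d$ is the vertex tuple of a proper face. Up to a scalar, its exposing functional $\phi_{\mathbf y}$ is the unique functional vanishing on all $y_i,\dot y_i$. By Lemma 2.4(a), its zeros at the $y_i$ are exactly double.

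*Step 3: tangential projections.* The curve $\mathcal M$ is connected, analytic, and contains a semialgebraic arc. Its complex Zariski closure $\mathcal X\subset\mathbb P^{2d}$ is therefore an irreducible curve, contained in no hyperplane. By the general position theorem [2, Chapter III, §1], the span of $d$ general points of $\mathcal X$ contains no other point of $\mathcal X$.

For general $\mathbf y\in\mathcal X^d$, let $\pi$ be the projection from $\operatorname{span}\{y_i,\dot y_i:i\ge2\}$ onto a plane. We show that $\pi$ is birational on $\mathcal X$, by a standard argument (compare [5]).

Otherwise there is a second point $z(\mathbf y)\in\mathcal X$, locally holomorphic in $\mathbf y$ and outside the center of $\pi$, with $\pi(z)=\pi(y_1)$. The functional $\phi_{\mathbf y}$ is the pullback of the tangent line to $\pi(\mathcal X)$ at this point, so it vanishes doubly at $z$. Differentiate with respect to the parameter of $y_i$. We find that $\partial_i\phi_{\mathbf y}$ vanishes at $z$ and at every $y_j$, and that
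$$\partial_i\phi_{\mathbf y}(\dot y_j)=-\delta_{ij}\,\phi_{\mathbf y}(\ddot y_i),\qquad \phi_{\mathbf y}(\ddot y_i)\neq0.$$
Thus $\phi_{\mathbf y}$ and its $d$ derivatives form a basis of the annihilator of $\operatorname{span}\{y_j\}$. So $z$ lies in that span, contrary to general position.

Since $\mathcal O$ is Zariski dense, we may shrink it to a product of arcs on which these generic properties hold, with any index in the role of $1$.

*Step 4: conclusion.* Fix $\mathbf y\in\mathcal O$ and let $G$ be the face generated by $y_2,\dots,y_d$; for $d=1$, take $G=\{0\}$. The curve $\mathcal M$ meets $\operatorname{span}G$ only at these points, and is not tangent to it there. By Lemma 2.4(b),
$$\mathcal T_G=\operatorname{span}\{y_i,\dot y_i:i\ge2\}.$$

By Lemma 2.4(c), the three-dimensional space $V/\mathcal T_G$ carries an exact pencil. Its cone contains $\pi(\mathcal M)$. It has $\pi(y_1)$ on its boundary as $y_1$ runs over an arc, since $A(y_1)$ annihilates a nonzero vector of $N_G$. By Theorem 3.3, $\pi(\mathcal X)$ is the graph of a function $\varphi$ as in (3.5).

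The coordinate $t$ therefore identifies the normalization of $\mathcal X$ with $\mathbb P^1$ over $\mathbb R$. The closed analytic curve $\mathcal M$ lifts to an immersed circle in $\mathbb{RP}^1$, and so covers it. Hence $I=\mathbb R$ and $\varphi(t)=ct^2$, so $\pi(\mathcal X)$ is a conic.

If $\mathbf y,\mathbf y'\in\mathcal O$ differ only in the $i$th entry, it follows that $\phi_{\mathbf y}/\phi_{\mathbf y'}$ has divisor $2y_i-2y_i'$ on the normalization. Fix a real coordinate $\tau$ on it. Changing one entry at a time gives
$$\phi_{\mathbf y}=c_{\mathbf y}\,w\prod_{i=1}^d(\tau-\tau(y_i))^2\quad\text{on }\mathcal M,$$
with constants $c_{\mathbf y}\ne0$ and a function $w$ independent of $\mathbf y$.

These products span the polynomials of degree at most $2d$, a space of dimension $m$. In suitable coordinates, $\mathcal M$ is thus projectively the complete real curve $(1,\tau,\dots,\tau^{2d})$. Since $\mathcal M$ is connected, $C$ is the Hankel cone or its negative. □

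## 5. Optimality conditions

Let $X$ be a Banach space, and let $f,g:X\to H_n$ and $h,k:X\to H_s$ be convex for the semidefinite order. As in [10], $\partial^vg(\bar x)$ is the set of continuous linear maps $T$ with $Tu\preceq g(\bar x+u)-g(\bar x)$ for all $u$. A feasible point $\bar x$ is a *local weak minimal solution* of $(P)$ if no nearby feasible $x$ satisfies $(f-g)(x)\prec(f-g)(\bar x)$.

A subspace of $H_n$ containing a positive definite matrix is called exact if its inclusion in $H_n$ is an exact pencil.

**Theorem 5.1.** *Let $\bar x$ be a local weak minimal solution of $(P)$ at which $f$ and $k$ are Gâteaux differentiable. Let $T\in\partial^vg(\bar x)$ and $S\in\partial^vh(\bar x)$. Let $V$ be the range of $T-f'(\bar x)$.*

(a) *If $V$ contains no positive definite matrix, there is a nonzero positive functional $y^*$ with $y^*\circ T=y^*\circ f'(\bar x)$.*

(b) *If $V$ contains a positive definite matrix and is exact, then $(h-k)(\bar x)$ is negative semidefinite and singular. If $J$ is an isometry onto its kernel, there are matrices $K_j$ with*
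$$J^*\big(k'(\bar x)u-Su\big)J=\sum_jK_j^*\big(Tu-f'(\bar x)u\big)K_j\qquad(u\in X).\tag{5.1}$$

*Exactness cannot be weakened. For each continuous linear objective whose range contains a positive definite matrix and is not exact, there is a linear constraint for which $0$ is a global weak minimal solution and (5.1) has no solution.*

*Proof.* Assertion (a) follows by separation.

For (b), put $L=T-f'(\bar x)$ and let $Lu\succ0$. For small $\tau>0$,
$$(f-g)(\bar x+\tau u)-(f-g)(\bar x)\preceq-\tau Lu+o(\tau)\prec0.$$
So $\bar x+\tau u$ is infeasible, and
$$0\succ(h-k)(\bar x+\tau u)\succeq(h-k)(\bar x)+\tau\big(Su-k'(\bar x)u\big)+o(\tau).$$
Letting $\tau\to0$ gives $(h-k)(\bar x)\preceq0$, and feasibility makes this matrix singular. Compression by $J$ shows that the left side of (5.1) is positive semidefinite.

By continuity, the same holds whenever $Lu\succeq0$. In particular, the left side vanishes on $\ker L$. It therefore defines a positive map on $V$, and exactness gives (5.1).

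For the last assertion, let the objective be $-L$, with range $V$. Choose $B:V\to H_s$ satisfying (1.1) but not (1.2). The maps (1.2) form a closed cone. After adding a small multiple of $\operatorname{tr}(\cdot)I$, we may thus assume that $B$ sends positive definite matrices to positive definite matrices. Take $f=0$, $g=L$, $h=0$ and $k=B\circ L$. Every point strictly better than $0$ is then infeasible, and (5.1) fails. □

**Theorem 5.2.** *Let $g,h$ be continuous and affine, with linear parts $T,S$. Let $f,k$ be Gâteaux differentiable at $\bar x$, with $h(\bar x)=k(\bar x)$. Suppose that $T-f'(\bar x)$ and $k'(\bar x)-S$ each take a positive definite value, and that the range of $T-f'(\bar x)$ is exact. Then $\bar x$ is a global weak minimal solution of $(P)$ if and only if (5.1) has a solution with $J=I$.*

*Proof.* Necessity is Theorem 5.1. Conversely, put $\Lambda(M)=\sum K_j^*MK_j$. Since $k'(\bar x)-S$ takes a positive definite value, the $K_j$ have no common kernel. So $\Lambda$ preserves positive definiteness. With $u=x-\bar x$, convexity of $k$ and $f$ gives
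$$(h-k)(x)\preceq Su-k'(\bar x)u=\Lambda\big(f'(\bar x)u-Tu\big)\preceq\Lambda\big((f-g)(x)-(f-g)(\bar x)\big).$$
Every point strictly better than $\bar x$ is therefore infeasible. □

**Remark 5.1.** When $\dim V=3$, Theorem 4.1 decides the exactness hypothesis in these theorems, whatever the dimension of $X$. If exactness fails, a constraint of size $3n$ already violates (5.1). When the extreme points of a base of the cone of $V$ form a set of dimension at least two, Theorem 3.4 provides such a constraint of size $4$.

## References

[1] T. Ando. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)* **34** (1973), 11–15.

[2] E. Arbarello, M. Cornalba, P. A. Griffiths, J. Harris. Geometry of Algebraic Curves, Vol. I. Springer, 1985.

[3] W. Arveson. Subalgebras of $C^*$-algebras II. *Acta Math.* **128** (1972), 271–308.

[4] A. Ben-Tal, A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* **12** (2002), 811–833.

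[5] L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* **354** (2002), 151–178.

[6] M.-D. Choi, C.-K. Li. Numerical ranges and dilations. *Linear Multilinear Algebra* **47** (2000), 35–48.

[7] M.-D. Choi, C.-K. Li. Constrained unitary dilations and numerical ranges. *J. Operator Theory* **46** (2001), 435–447.

[8] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys.* **386** (2021), 1319–1335.

[9] T. Fritz, T. Netzer, A. Thom. Spectrahedral containment and operator systems with finite-dimensional realization. *SIAM J. Appl. Algebra Geom.* **1** (2017), 556–574.

[10] N. Gadhi, A. Metrane. Optimality conditions for D.C. vector optimization problems under D.C. constraints. *Serdica Math. J.* **30** (2004), 17–32.

[11] M. Hamana. Injective envelopes of operator systems. *Publ. Res. Inst. Math. Sci.* **15** (1979), 773–785.

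[12] J. W. Helton, I. Klep, S. McCullough. The matricial relaxation of a linear matrix inequality. *Math. Program.* **138** (2013), 401–445.

[13] K. Kellner, T. Theobald, C. Trabandt. Containment problems for polytopes and spectrahedra. *SIAM J. Optim.* **23** (2013), 1000–1020.

[14] C.-K. Li, Y.-T. Poon. Numerical range inclusion, dilation, and operator systems. arXiv:1911.01221 (2019).

[15] B. A. Mirman. Numerical range and norm of a linear operator. *Voronež. Gos. Univ. Trudy Sem. Funkcional. Anal.* **10** (1968), 51–55.

[16] T. Netzer. Non-subhomogeneity of minimal operator systems over positive semidefinite and Lorentz cones. arXiv:2608.24648 (2026).

[17] M. Rosenblum, J. Rovnyak. The factorization problem for nonnegative operator valued functions. *Bull. Amer. Math. Soc.* **77** (1971), 287–318.

[18] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2** (2018), 26–44.

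[19] S. L. Woronowicz. Positive maps of low dimensional matrix algebras. *Rep. Math. Phys.* **10** (1976), 165–183.
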